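\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\soph}{\mathrm{soph}}
\newcommand{\hGL}{h^{\GL}}
\newcommand{\hAGL}{h^{\AGL}}
\DeclareMathOperator{\rank}{rank}

\title{A One-Bit Catastrophe for Orbit Models:\\[4pt]
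\large Linear Symmetry under Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee's structure function $\hGL_x$ measures how well an $n$-bit string
$x$ is explained by orbits of subgroups of $\GL(n,2)$. It is invariant
under simple changes of basis. We show that this invariance does not extend
to the inclusion of $\F_2^n$ in $\F_2^{n+1}$. For every large $n$ divisible
by $20$ we give an explicit set of $n$-bit strings such that, for almost
all of them, appending a single zero lowers the symmetric sophistication
from $\Omega(n)$ to $O(\log n)$, and lowers the structure function by
$\Omega(n)$ on an interval of length $\Omega(n)$. Both jumps have the
largest possible order. The set is an orbit $S$ of an affine action of
$\SL(2,2^{n/20})$, and we prove that
$|B\cap S|\le2^{-\Omega(n)}\sqrt{|B|\,|S|}$ for every orbit $B$ of every
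subgroup of $\GL(n,2)$. So affine and linear symmetry are also separated by
a linear gap. In the other direction, we show that for some stochastic
strings no number of appended zeros yields a sufficient orbit model much
simpler than the string itself, although padding makes the space of
hypotheses infinite.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Models and orbits}

A \emph{model} for a string $x$, in Kolmogorov's sense, is a finite set $B$
that contains it. Describing $B$ and then the index of $x$ in $B$ takes
$C(B)+\log|B|$ bits, and the model is \emph{sufficient} if this total is
close to $C(x)$. The trade-off between the two terms is the structure
function $h_x$, and the least complexity of a sufficient model is the
sophistication $\soph(x)$~\cite{VV04,VS17}. Vereshchagin and
Vit\'anyi~\cite{VV10} carried the theory over to restricted families of
models.

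Banerjee~\cite{B26} recently proposed to take the family from symmetry. In
the central case the models for $x\in\F_2^n$ are the orbits of subgroups of
$\GL(n,2)$. They define a structure function $\hGL_x$ and a symmetric
sophistication $\soph^{\GL}(x)$. Up to logarithmic terms, and for
$\alpha\le C(x)$, the curve lies in the band
\begin{equation}\label{eq:band}
  C(x)-\alpha\ \le\ h_x(\alpha)\ \le\ \hGL_x(\alpha)\ \le\ n-\alpha ,
\end{equation}
and a change of basis of complexity $O(\log n)$ does not move
it~\cite[Theorem~7.1]{B26}. The maximal gap
theorem~\cite[Theorem~8.2]{B26} gives strings for which $h_x$ follows the
lower edge and $\hGL_x$ the upper edge. They are the typical elements of a
simple set, chosen by a union bound so that it meets every orbit in few
points.

\subsection{Symmetry and dimension}

One would like to read a gap between $h_x$ and $\hGL_x$ as saying that the
regularity of $x$ is not a linear symmetry. The gap should then be a
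property of the vector $x$, whatever space it is written in. The mildest
change of space is the inclusion $\F_2^n\subset\F_2^{n+1}$, which appends a
zero. Kolmogorov's function does not notice it, because a model of $x0$ can
be cut by the hyperplane $\F_2^n$. The same holds when the models are
affine subspaces, or weight classes. But a hyperplane section of an orbit
need not be an orbit, and it is not clear that any orbit inside the
hyperplane can replace it.

In data compression, a large response to one added bit is called a
\emph{one-bit catastrophe}. Lagarde and Perifel~\cite{LP18} proved that the
Lempel--Ziv algorithm LZ78 suffers from one, through its greedy parsing.
There is no such mechanism for $\hGL_x$, which is a minimum over all
subgroups and all their descriptions. A catastrophe here requires a lower
bound against every linear group at once.

\subsection{The question and the results}

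We ask \emph{how much the linear symmetry of a string depends on the
dimension in which it is written}. The answer is that one extra dimension
can already change it by a linear amount, while for other strings no number
of dimensions closes the gap.

\begin{enumerate}[label=(\arabic*)]
\item \emph{An affine orbit that linear groups miss}
(Sections~\ref{sec:orbit}--\ref{sec:miss}). Let $n=20k$ be large. We
construct an orbit $S$ of a subgroup of $\AGL(n,2)$ such that
\[
  |B\cap S|^2\ \le\ 2^{-\Omega(n)}\,|B|\,|S|
\]
for every orbit $B$ of every subgroup of $\GL(n,2)$
(Theorem~\ref{thm:miss}). Membership in $S$ is decidable in polynomial
time.
\item \emph{The catastrophe} (Section~\ref{sec:cat}). There is an absolute
$\delta>0$ such that, for all but an $O(1/n)$ fraction of $x\in S$,
\[
  \soph^{\GL}(x)\ge\delta n,\qquad
  \soph^{\GL}(x0)=O(\log n),\qquad
  \soph^{\AGL}(x)=O(\log n),
\]
and $\hGL_x(\alpha)-\hGL_{x0}(\alpha)\ge\delta n$ for
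$O(\log n)\le\alpha\le\delta n$ (Theorem~\ref{thm:cat}).
By~\eqref{eq:band} only the constant can be improved. The jump of the curve
can also be delayed until the $j$th appended zero, for any $j\le\delta n$.
\item \emph{Unlimited padding} (Section~\ref{sec:stable}). For a large
constant $c$ and $c\log n\le m\le n$ there are stochastic strings $x$ of
length $n$ and complexity $m\pm O(\log n)$ such that
\[
  \hGL_{x0^j}(\alpha)\ \ge\ \min\{\,n-\alpha,\ 2(m-\alpha)\,\}-O(\log n)
\]
for all $j\ge0$ simultaneously (Theorem~\ref{thm:stable}). So the maximal
gap for sophistication survives any padding, and the maximal gap for the
curve survives on the range $\alpha\le2m-n$. Beyond that range we leave it
open.
\end{enumerate}

\subsection{From overlap to symmetry}

The set $S$ is easy to describe. Apply all substitutions from $\SL(2,2^k)$
to the polynomial
\begin{equation}\label{eq:poly}
  Y+X^2+XY+X^2Y+X^4Y+X^6Y .
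\end{equation}
The coefficient of $XY$ in the result is always $1$. Twenty other
coefficients vary, and $S$ is the set of their values. The omitted constant
is the missing bit. With it the group acts linearly. Without it the action
is affine, and it has no fixed point; this is the classical non-vanishing
of the first cohomology of $\SL(2,2^k)$ on its natural
module~\cite{CPS75}.

The difficulty is that a competing orbit $B$ belongs to an arbitrary group,
and need share only an exponentially small fraction of its points with $S$.
We show first that any $\F_2$-linear map which sends a noticeable part of
$S$ into $S$ is close in rank to the linear part of a symmetry of $S$. This
is a robust form of the argument behind the fundamental theorem of
projective geometry (for maps preserving almost all lines of a projective
space, see~\cite{KLOS}). The group of $B$ contains many such maps. Using
the work of Gowers~\cite{G08} and of Nikolov and Pyber~\cite{NP11} on
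quasirandom groups, we find among their short products a subgroup that maps
onto $\SL(2,2^k)$. A lemma on almost equivariant maps, in the tradition
of~\cite{W98,KP21,PR26}, then conjugates this subgroup to the standard
linear action, and the overlap of $B$ with $S$ forces a fixed point of the
affine one. The classification of finite simple groups enters only
through~\cite{NP11}. We make no attempt to optimise $\delta$.

\section{Preliminaries}

\subsection{Structure functions and sophistication}

We write $C$ for plain Kolmogorov complexity and take logarithms to base
$2$. Implied constants are absolute, and $c$ is a constant that is large
compared with those in the complexity bounds below. For $N\ge n$ we
identify $\F_2^n$ with the subspace of $\F_2^N$ whose vectors end in $N-n$
zeros. A \emph{linear orbit} in $\F_2^n$ is an orbit of a subgroup of
$\GL(n,2)$, and an \emph{affine orbit} is an orbit of a subgroup of
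$\AGL(n,2)$. A linear orbit in $\F_2^n$ is also one in $\F_2^N$.

\begin{definition}[\cite{B26}]
For $x\in\F_2^n$ let
\begin{align*}
\hGL_x(\alpha)&=\min\{\log|B| : B\ni x\text{ a linear orbit in }\F_2^n,\
C(B)\le\alpha\},\\
\soph^{\GL}(x)&=\min\{\alpha : \hGL_x(\alpha)+\alpha\le C(x)+c\log n\}.
\end{align*}
Affine orbits give $\hAGL_x$ and $\soph^{\AGL}(x)$ in the same way, and
arbitrary sets give $h_x$ and $\soph(x)$. A string with
$\soph(x)=O(\log n)$ is \emph{stochastic}.
\end{definition}

In~\cite{B26} a model is charged for its orbit partition as well. By
Corollary~4.3 there, this shifts $\alpha$ by only $O(1)$.

\begin{lemma}[One zero simulates translations]\label{lem:pad}
For $x\in\F_2^n\setminus\{0\}$, up to $O(\log n)$ shifts in $\alpha$,
\[
  \hGL_{x0}\ \le\ \hAGL_x\ \le\ \hGL_x .
\]
\end{lemma}

\begin{proof}
Linear orbits are affine orbits. The affine map $y\mapsto gy+b$ is the
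restriction of the linear map
$(y,\epsilon)\mapsto(gy+\epsilon b,\epsilon)$ to $\epsilon=1$, so an affine
orbit $B\ni x$ gives a linear orbit $B\times\{1\}\ni x1$. Choose $i$ with
$x_i=1$. Adding the $i$th coordinate to the last one carries this orbit to
a linear orbit containing $x0$.
\end{proof}

\begin{lemma}[Indexing]\label{lem:index}
If $S\subseteq\F_2^n$ has $C(S)=O(\log n)$, $B\subseteq\F_2^N$ and
$x\in S\cap B$, then $C(x)\le C(B)+\log|S\cap B|+O(\log n)$, uniformly in
$N\ge n$. Here $x$ is read as a string of length $n$.
\end{lemma}

\begin{proof}
Give $S$ and the index of $x$ in $S\cap B$ in self-delimiting form,
followed by a program for $B$.
\end{proof}

\subsection{Quasirandom groups}

For a non-trivial finite group $L$, let $d(L)$ be the least degree of a
non-trivial irreducible complex representation. For $Q\subseteq L$, let
$Q^j$ be the set of products of $j$ elements of $Q$.

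\begin{theorem}[{\cite{G08}, \cite[Corollaries~1 and~5]{NP11}}]\label{thm:NP}
Let $L$ be a non-trivial finite group.
\begin{enumerate}[label=(\roman*),nosep]
\item If $Q\subseteq L$ and $|Q|>|L|/d(L)^{1/3}$, then $Q^3=L$.
\item If $L$ is perfect, it has a proper subgroup of index at most
$c_0\,d(L)^2$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:SL2}
Let $q=2^k\ge4$ and $G=\SL(2,q)$. Then $d(G)=q-1$, every proper subgroup of
$G$ has index at least $q$, and at least half of the elements of $G$ are
commutators.
\end{lemma}

\begin{proof}
The character degrees are $1,q-1,q,q+1$~\cite[\S38]{D71}. The permutation
character on the cosets of a proper subgroup contains the trivial character
and a non-trivial one, so the index is at least $q$. The commutator of
$\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ has trace
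$t^2$, which takes every value. Elements of $G$ with the same nonzero trace
are conjugate in $\GL(2,q)=\F_q^\times G$, hence in $G$. So all elements
except possibly the $q^2$ of trace zero are commutators.
\end{proof}

\subsection{Almost equivariant maps}

Ranks and dimensions are over $\F_2$ unless another field is named. We use
freely that
\[
  \rank(ab-a'b')\le\rank(a-a')+\rank(b-b'),\qquad
  \rank(a^{-1}-a'^{-1})=\rank(a-a'),
\]
the second for invertible $a,a'$.

Wagner~\cite{W98} proved that an almost invariant subspace is close to an
invariant one. Kazhdan and Polishchuk~\cite{KP21} made the bound explicit
and applied it to graphs of operators, and Polishchuk and Ryan~\cite{PR26}
proved a linear bound. The next lemma is a consequence of these ideas. We
include a short proof of the form we need, with no claim of novelty.

\begin{lemma}[Almost equivariant maps]\label{lem:median}
Let a finite group $L$ act linearly on finite-dimensional $\F_2$-spaces
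$V_1$ and $V_2$, and let $f\colon V_1\to V_2$ be a linear bijection with
$\rank(gf-fg)\le s$ for all $g\in L$. Suppose that every nonzero invariant
subspace of $V_2$ has dimension greater than $2s$, and every proper one has
codimension greater than $2s$. Then there is an equivariant linear
bijection $\phi\colon V_1\to V_2$ with $\rank(\phi-f)\le s$.
\end{lemma}

\begin{proof}
For subspaces of $V_1\oplus V_2$ put
$\Delta(U,W)=\dim U+\dim W-2\dim(U\cap W)$. For the graphs of two linear
maps this is twice the rank of their difference. Let $U$ be the graph of
$f$, and let $\Psi(W)=\E_{g\in L}\,\Delta(gU,W)$. Then $\Psi$ is
$L$-invariant and $\Psi(U)\le2s$. Since $gU\cap(W+W')$ contains
$(gU\cap W)+(gU\cap W')$,
\[
  \Psi(W+W')+\Psi(W\cap W')\le\Psi(W)+\Psi(W').
\]
So the minimisers of $\Psi$ are closed under intersection, and the smallest
one, $W$, is invariant. It satisfies $\Delta(U,W)=\Psi(W)\le2s$, so
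$U\cap W$ has codimension at most $2s$ in both $U$ and $W$.

The invariant subspace $W\cap V_2$ meets $U$ trivially. It therefore has
dimension at most $2s$, and is zero. The projection of $W$ to $V_2$ is
invariant and has codimension at most $2s$, because $U$ projects onto
$V_2$. It is therefore all of $V_2$. Thus $W$ injects into $V_1$ and
surjects onto $V_2$. As $\dim V_1=\dim V_2$, it is the graph of an
equivariant bijection $\phi$, and $2\rank(\phi-f)=\Delta(U,W)\le2s$.
\end{proof}

\section{The orbit}
\label{sec:orbit}

\subsection{Construction}

In Sections~\ref{sec:orbit}--\ref{sec:cat} we fix $k\ge4$ and put $q=2^k$,
$F=\F_q$ and $G=\SL(2,F)$. Identify $F^2$ with the linear forms
$u=u_1X+u_2Y$, and extend the action of $G$ on them to an action on
$F[X,Y]$ by algebra automorphisms. Automorphisms of $F$ act on
coefficients. Together they generate $\Gamma=G\rtimes\mathrm{Aut}(F)$, and
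$\Gamma/G$ is cyclic of order $k$.

Let $V$ be the $F$-span of the twenty monomials
\[
  X,\ Y;\qquad X^2,\ Y^2;\qquad X^iY^{3-i}\ (0\le i\le3);\qquad
  X^5,\ X^4Y,\ XY^4,\ Y^5;\qquad X^iY^{7-i}\ (0\le i\le7).
\]
Its dimension over $\F_2$ is $n=20k$. For a linear form $u$ put
\[
  w(u)=u+u^2+u^3+u^5+u^7 .
\]
In characteristic two, $w(u)$ lies in $V$, and its coordinate at a basis
monomial $X^iY^j$ is $u_1^iu_2^j$. A nonzero polynomial of degree at most
$7$ has at most $7q$ zeros in $F^2$. Hence
\begin{equation}\label{eq:hyper}
  \text{each $F$-hyperplane of $V$ contains $w(u)$ for at most $7q$ forms }u.
\end{equation}
In particular the vectors $w(u)$ span $V$, and $V$ is $\Gamma$-invariant.
The action of $\Gamma$ on $V$ is faithful, and we regard $\Gamma$ as a
subgroup of the group $\GL(V)\cong\GL(n,2)$ of $\F_2$-linear bijections.

Write $[u,v]=u_1v_2+u_2v_1$. The group $G$ acts regularly on
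$\Omega=\{(u,v):[u,v]=1\}$. For $(u,v)\in\Omega$ the coefficient of $XY$ in
$uv$ is $1$. It follows that
\[
  \gamma*x=\gamma(x+XY)+XY\qquad(\gamma\in\Gamma,\ x\in V)
\]
is an affine action of $\Gamma$ on $V$, in which $\gamma$ has linear part
$\gamma$.

\begin{definition}
For $(u,v)\in\Omega$ let
\[
  P(u,v)=v+(u^2+uv+XY)+u^2v+u^4v+u^6v\ \in V,
\]
and let $S=P(\Omega)$.
\end{definition}

Thus $S+XY$ is the $G$-orbit of the polynomial~\eqref{eq:poly}. Each term
has a job. The terms $u^{2j}v$ control the additive relations in $S$, the
term $uv$ removes the fixed point, and the term $u^2$ destroys the unwanted
symmetries $(u,v)\mapsto(\lambda u,\lambda^{-1}v)$.

\begin{lemma}[The action]\label{lem:action}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The affine action of $\Gamma$ preserves $S$, and $G$ is transitive on
$S$. Moreover $0\notin S$ and $|S|=|G|=q^3-q$.
\item The affine action of $G$ has no fixed point in $V$.
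\item Under the linear action of $G$, every nonzero invariant
$\F_2$-subspace of $V$ has dimension at least $k$, and every proper one has
codimension at least $k$.
\item If $\gamma\ne\gamma'$ in $\Gamma$, then $\rank(\gamma-\gamma')\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\gamma*P(u,v)=P(\gamma u,\gamma v)$. The components of
$P(u,v)$ of degrees one and three are $v\ne0$ and $u^2v$, so $P$ is
injective.

(ii) If $b$ were fixed, the quadratic part $aX^2+XY+a'Y^2$ of $b+XY$ would
be $G$-invariant. The substitution $Y\mapsto Y+tX$ changes it by
$(t+a't^2)X^2$, which cannot vanish for all $t\in F$.

(iii) Let $t$ generate $F^\times$, and let $h$ be the substitution
$X\mapsto tX$, $Y\mapsto t^{-1}Y$. It multiplies each basis monomial by
$t^j$ for some $1\le|j|\le7$, and $t^j\ne1$. So $h-1$ is invertible on $V$,
and hence on every invariant subspace and quotient. If such a space is
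nonzero, it contains a non-trivial $G$-orbit, so it has at least $q$
elements by Lemma~\ref{lem:SL2}.

(iv) We may assume $\gamma'=1$. Let $W=\ker(\gamma-1)$. If $\gamma\in G$,
then $W$ is a proper $F$-subspace. Otherwise $\gamma$ is semilinear for an
automorphism that moves some $t\in F$. Then $W\cap tW=0$, so $W$ has
codimension at least $n/2$.
\end{proof}

\subsection{Lines}

For $u\ne0$ the forms $v$ with $[u,v]=1$ make up a coset of $Fu$, and
$P(u,v+tu)=P(u,v)+t\,w(u)$. So $S$ is the disjoint union of the $q^2-1$
affine $F$-lines
\[
  \ell_u=\{P(u,v):[u,v]=1\},
\]
and $\ell_u$ has direction $Fw(u)$. These lines can be recognised from
addition alone.

\begin{lemma}[Lines]\label{lem:lines}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $|S\cap(S+z)|\le q$ for every nonzero $z\in V$.
\item If $Z\subseteq S$ lies in an affine $\F_2$-subspace with $q$ elements
and $|Z|\ge2\sqrt q$, then some line $\ell_u$ contains at least half of
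$Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that four points of $S$, not necessarily distinct, have sum zero.
For each $u$, let $\bar v(u)$ be the sum of the second arguments of those
points whose first argument is $u$. The components of odd degree give
\[
  \sum_u u^{2j}\,\bar v(u)=0\qquad(j=0,1,2,3).
\]
At most four forms $u$ occur, and their squares are distinct. By
Vandermonde's determinant over $F(X,Y)$, every $\bar v(u)$ is zero. Since
second arguments are nonzero, no $u$ occurs exactly once. So either the
four points lie on one line $\ell_u$, or they form two equal pairs.

Now let $z=x+x'\ne0$ with $x,x'\in S$. If $x$ and $x'$ lie on different
lines, this is the only way to write $z$ as a sum of two points of $S$, up
to order. If they lie on the same line, so does every other pair with sum
$z$. This proves (i).

For (ii), sums of two points of $Z$ take at most $q$ values, so at most
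$2q$ ordered pairs from $Z$ lie on different lines. Hence
$\sum_u|Z\cap\ell_u|^2\ge|Z|^2-2q\ge|Z|^2/2$, and the largest
$|Z\cap\ell_u|$ is at least $|Z|/2$.
\end{proof}

\subsection{Symmetries over the large field}

\begin{lemma}[Algebraic rigidity]\label{lem:alg}
There is an absolute constant $c_1$ with the following property. If $f$ is
an invertible $F$-affine map of $V$ and $|f(S)\cap S|>c_1q^2$, then the
linear part of $f$ belongs to $G$.
\end{lemma}

\begin{proof}
\emph{The coordinate ring.} Let $R=F[u_1,u_2,v_1,v_2]/([u,v]+1)$. The
\emph{degree} of a nonzero element is the least degree of a polynomial
representing it. The associated graded ring is
$F[u_1,u_2,v_1,v_2]/([u,v])$, which is a domain. So $R$ is a domain and
degrees add under multiplication. The ring is also graded by \emph{weight},
where $u_i$ has weight $1$ and $v_j$ has weight $-1$. Highest weights add
under multiplication, and so do lowest weights.

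A nonzero element of degree $e$ has at most $(2e+1)q^2$ zeros on $\Omega$.
Indeed, at most $q^2$ points have $u_1=0$. On the others, substitute
$v_2=(1+u_2v_1)/u_1$ and multiply by $u_1^e$. This gives a nonzero
polynomial of degree at most $2e$ in three variables.

Regard $P$ as the list of its twenty coordinates. Two of them are
$z_i=u_i^2+u_iv_i$ for $i=1,2$. The others are monomials of weight $-1$,
$1$, $3$ or $5$, and they include all $v_j$, $u_i^2v_j$ and $u_i^6v_j$. Let
$\mathcal C\subseteq R$ be the $F$-span of $1$ and the twenty coordinates.
Its elements have degree at most $7$ and weights between $-1$ and $5$.

\emph{Inverting $P$.} In $R$ we have
\begin{equation}\label{eq:inverse}
\begin{aligned}
  u_i^2&=(u_i^2v_2)(u_1^2v_2)+(u_i^2v_1)(u_2^2v_1),\qquad
  u_iv_i=z_i+u_i^2,\\
  u_1&=u_1^2v_2+(u_1^2v_1)(u_2v_2)+(u_2^2v_1)(u_1v_1),
\end{aligned}
\end{equation}
and the symmetric formula for $u_2$. So there is a polynomial map
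$\Lambda\colon V\to F^4$ of bounded degree with $\Lambda(P(u,v))=(u,v)$ on
$\Omega$. Put $(u',v')=\Lambda(f(P(u,v)))\in R^4$. The equations
\begin{equation}\label{eq:ident}
  [u',v']=1,\qquad P(u',v')=f(P(u,v))
\end{equation}
have bounded degree and hold at more than $c_1q^2$ points of $\Omega$. If
$c_1$ is large enough, they hold in $R$. Therefore $(u,v)\mapsto(u',v')$ is
a permutation of $\Omega$, and every coordinate of $P(u',v')$ lies in
$\mathcal C$.

\emph{The permutation is linear.} None of the $u_i',v_j'$ is constant, and
$(u_i')^6v_j'\in\mathcal C$ has degree at most $7$. So they all have degree
one, and their weights lie in $\{-1,0,1\}$. The lowest weight of
$(u_i')^6v_j'$ is at least $-1$, so $u_i'$ has no component of weight $-1$.
Being non-constant, $u_i'$ then has highest weight $1$. The highest weight
of $(u_i')^6v_j'$ is at most $5$, so $v_j'$ has only a component of weight
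$-1$. Thus $u'=Mu+b$ and $v'=M'v$, for $2\times2$ matrices $M,M'$ and a
constant $b$. As $v'$ takes every nonzero value, $M'$ is invertible.

\emph{The permutation lies in $G$.} Every element of $F$ is a square, so
$M'=\lambda^{-1}h$ with $\lambda\in F^\times$ and $h\in G$. Composing $f$
with the affine action of $h^{-1}$, we may assume $v'=\lambda^{-1}v$. The
first equation in~\eqref{eq:ident} becomes $[(M-\lambda)u,v]+[b,v]=0$. Its
two terms have different weights, so both vanish in $R$. No nonzero
homogeneous polynomial is divisible by $[u,v]+1$, so $b=0$ and $M=\lambda$.
Now
\[
  z_1(u',v')+z_1(u,v)=(\lambda^2+1)u_1^2\in\mathcal C .
\]
The part of even weight of an element of $\mathcal C$ has the form
$a_0+a_1z_1+a_2z_2$. If this were $u_1^2$, weight two would give $a_1=1$
and $a_2=0$, and weight zero would make $u_1v_1$ constant. So
$u_1^2\notin\mathcal C$, and $\lambda=1$. Hence $f$ fixes $S$ pointwise.
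Its linear part fixes every $w(u)$, and is the identity.
\end{proof}

\section{Rigidity}
\label{sec:rigid}

A subgroup of $\GL(n,2)$ need not respect the field $F$, so we must extend
Lemma~\ref{lem:alg} to $\F_2$-linear maps. Its conclusion cannot stay
exact: a map that is the identity on a subspace of codimension $r$ may fix
a $2^{-r}$ fraction of $S$. The next theorem says that perturbations of low
rank are the only new possibility.

\begin{theorem}[Rigidity]\label{thm:rigid}
There is an absolute constant $c_2\ge1$ with the following property. If
$1\le r\le k/c_2$, $g\in\GL(V)$ and $|gS\cap S|\ge2^{-r}|S|$, then
$\rank(g-\gamma)\le c_2r$ for some $\gamma\in\Gamma$.
\end{theorem}

\begin{proof}
For $\F_2$-linear maps write $f\approx f'$ if $\rank(f-f')=O(r)$. Only
finitely many implied constants occur below, and none depends on $c_2$. By
taking $c_2$ large we may therefore assume that $k$ is large and that every
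term $O(r)$ is less than $k/2$. Let $\mu_t$ denote multiplication by
$t\in F$, on $F$ or on $V$.

\emph{Lines go to lines.} Call $u\ne0$ \emph{good} if
$|g\ell_u\cap S|\ge2^{-r-1}q$. The other lines account for at most
$2^{-r-1}|S|$ points of $gS\cap S$, so at least
$2^{-r-1}(q^2-1)\ge2^{-r-2}q^2$ forms are good. For good $u$, apply
Lemma~\ref{lem:lines}(ii) to $g\ell_u\cap S$. It gives a form $u'$ with
$|g\ell_u\cap\ell_{u'}|\ge2^{-r-2}q$. This intersection is a coset of
$g(Fw(u))\cap Fw(u')$. Hence there is an $\F_2$-linear bijection $\beta_u$
of $F$ such that
\begin{equation}\label{eq:line}
  g(t\,w(u))=\beta_u(t)\,w(u')
  \quad\text{for all $t$ in a subspace of codimension at most $r+2$.}
\end{equation}
(The equation defines an injective map on that subspace, and we extend it
to a bijection.)

\emph{A frame.} There are more than $140q$ good forms. By~\eqref{eq:hyper}
we can choose good forms $a_1,\dots,a_{20}$ such that the $w(a_i)$ are an
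$F$-basis of $V$, and then a good form $a_0$ such that $w(a_0)$ has no zero
coordinate in this basis. By~\eqref{eq:line}, the $F$-span of
$w(a_1'),\dots,w(a_{20}')$ has codimension at most $20(r+2)<k$, so these
vectors are also an $F$-basis. Write
\[
  w(a_0)=\sum_{i=1}^{20}e_i,\qquad w(a_0')=\sum_{i=1}^{20}e_i',\qquad
  e_i\in Fw(a_i),\quad e_i'\in Fw(a_i'),
\]
and put $\beta=\beta_{a_0}$. For all $t$ in a subspace of codimension at
most $21(r+2)$, we have both $g(te_i)\in Fw(a_i')$ for every $i$ and
$g(t\,w(a_0))=\beta(t)\,w(a_0')$. Comparing components gives
$g(te_i)=\beta(t)e_i'$ for these $t$. Since $g$ is injective, no $e_i'$ is
zero. So $(e_i)$ and $(e_i')$ are $F$-bases, and
\begin{equation}\label{eq:diag}
  g\approx g_0,\qquad\text{where}\quad
  g_0\Big(\sum_it_ie_i\Big)=\sum_i\beta(t_i)\,e_i' .
\end{equation}

\emph{Recovering the field.} Let $u$ be good, write $w(u)=\sum_ib_ie_i$ and
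$w(u')=\sum_ib_i'e_i'$, and suppose that $b_1\ne0$. By~\eqref{eq:line}
and~\eqref{eq:diag}, $\beta\mu_{b_i}\approx\mu_{b_i'}\beta_u$ for every
$i$. The map $\beta\mu_{b_1}$ has rank $k$, so $b_1'\ne0$, and
\[
  \beta\,\mu_{b_2/b_1}\,\beta^{-1}
  =(\beta\mu_{b_2})(\beta\mu_{b_1})^{-1}\approx\mu_{b_2'/b_1'} .
\]
Let $D\subseteq F$ be the set of ratios $b_2/b_1$ that arise.
By~\eqref{eq:hyper}, at most $7q$ forms have $b_1=0$, and at most $7q$ give
any one ratio. So $|D|\ge2^{-r-2}q/7-1>\sqrt q$.

We now use a pigeonhole argument familiar from sum--product
estimates~\cite{BKT04}. For $t\in F$ the map $(y,z)\mapsto y+tz$ is not
injective on $D\times D$, so $t=(y+y')/(z+z')$ with $y,y',z,z'\in D$ and
$z\ne z'$. The conjugates of $\mu_{y+y'}$ and $\mu_{z+z'}$ by $\beta$ are
within rank $O(r)$ of multiplications. The second of these multiplications
is nonzero, because the conjugate has rank $k$. Dividing, we find that for
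every $t\in F$ there is $\sigma(t)\in F$ with
\[
  \beta\mu_t\beta^{-1}\approx\mu_{\sigma(t)},
\]
uniformly in $t$. Distinct multiplications on $F$ differ by a map of rank
$k$. So $\sigma(t)$ is unique, and $\sigma$ preserves sums, products and
$1$. It is therefore an automorphism of $F$.

By~\eqref{eq:diag}, $g\mu_t\approx\mu_{\sigma(t)}g$ on $V$. Let
$t\in F^\times$ act on one copy of $V$ by $\mu_t$ and on a second copy by
$\mu_{\sigma(t)}$. The invariant subspaces are the $F$-subspaces, whose
dimensions are multiples of $k$. So Lemma~\ref{lem:median} gives a
$\sigma$-semilinear bijection $\phi\approx g$.

\emph{Conclusion.} The map $g-\phi$ takes $2^{O(r)}$ values. So there is
$b\in V$ such that $\phi x+b=gx\in S$ for at least $2^{-O(r)}|S|>c_1q^2$
points $x\in S$. Since $\sigma$, acting on coefficients, preserves $S$,
Lemma~\ref{lem:alg} applies to the $F$-affine map
$y\mapsto\phi\sigma^{-1}y+b$. Hence $\phi\sigma^{-1}\in G$, and we take
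$\gamma=\phi$.
\end{proof}

\section{Linear orbits miss the affine orbit}
\label{sec:miss}

\begin{theorem}[Small overlap]\label{thm:miss}
There is an absolute constant $\eta>0$ such that, for all sufficiently
large $k$, every orbit $B$ of every subgroup $H\le\GL(V)$ satisfies
\[
  |B\cap S|^2\ \le\ q^{-\eta}\,|B|\,|S| .
\]
\end{theorem}

A large overlap will give a dense subset of $H$ whose elements are close to
$\Gamma$. Errors in rank add up under multiplication, so this says nothing
directly about the group that the subset generates. The main step is to
find a suitable subgroup all of whose elements are \emph{short} products.

\begin{proof}
Put $\eta=1/(1000c_2)$, $K=q^\eta$ and $s=c_2(\eta k+1)$. For large $k$ we
have $s<k/100$. Let $A=B\cap S$, and suppose for a contradiction that
\begin{equation}\label{eq:assume}
  |A|^2/|B|\ \ge\ |S|/K .
\end{equation}
In particular $|B|\ge|A|\ge|S|/K$.

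\emph{A dense set of near-symmetries.} Let
\[
  T=\{g\in H:|gA\cap A|\ge|S|/(2K)\}.
\]
It contains $1$ and is closed under inverses. As $H$ is transitive on $B$,
the mean of $|gA\cap A|$ over $g\in H$ is $|A|^2/|B|$. Each term is at most
$|S|$, so $|T|\ge|H|/(2K)$. For any $Q\subseteq H$, some left translate of
$T$ therefore contains at least a $1/(2K)$ fraction of $Q$. Thus
\begin{equation}\label{eq:shrink}
  \text{every $Q\subseteq H$ has a subset $Q_0$ with }
  |Q_0|\ge|Q|/(2K)\text{ and }Q_0^{-1}Q_0\subseteq T^2 .
\end{equation}

By Theorem~\ref{thm:rigid} with $r=\eta k+1$, every element of $T$ is
within rank $s$ of $\Gamma$. So for $j\le48$, every $g\in T^j$ is within
rank $js<k/2$ of some $\pi(g)\in\Gamma$. By Lemma~\ref{lem:action}(iv),
only one element of $\Gamma$ is within rank less than $k/2$ of $g$. Hence
$\pi\colon T^{48}\to\Gamma$ is well defined, it preserves inverses, and
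$\pi(g_1\cdots g_j)=\pi(g_1)\cdots\pi(g_j)$ whenever $g_1,\dots,g_j\in T$
and $j\le48$.

\emph{The image of $T$ is large.} Let $g\in T$. The affine map
$x\mapsto gx+\pi(g)*x$ takes at most $2^s$ values. If $x,gx\in A$ and the
value at $x$ is $z$, then $gx\in S\cap(S+z)$. By Lemma~\ref{lem:lines}(i),
the nonzero values account for at most $2^sq\le|S|/(4K)$ such points $x$.
So
\begin{equation}\label{eq:agree}
  gx=\pi(g)*x
\end{equation}
for at least $|S|/(4K)$ points $x\in A$. By averaging, some fixed $x\in A$
satisfies~\eqref{eq:agree} for at least $|T|/(4K)\ge|H|/(8K^2)$ elements
$g\in T$. Each point of $B$ equals $gx$ for exactly $|H|/|B|$ elements of
$H$. So these elements produce at least $|B|/(8K^2)$ different points
$\pi(g)*x$, and
\begin{equation}\label{eq:image}
  |\pi(T)|\ \ge\ |G|/(8K^3)\ \ge\ q^{-1/4}|G| .
\end{equation}

\emph{Full subgroups.} Call $L\le H$ \emph{full} if
$G\subseteq\pi(L\cap T^6)$. We claim that
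\begin{equation}\label{eq:full}
  \text{if }|\pi(aL\cap T^{24})|\ge q^{-1/4}|G|
  \text{ for some $a\in H$, then $L$ is full.}
\end{equation}
Since $|\Gamma:G|=k$, there is $Q\subseteq aL\cap T^{24}$ with
$|Q|\ge q^{-1/4}|G|/k$ that $\pi$ maps injectively into one coset of $G$.
Take $Q_0$ as in~\eqref{eq:shrink}, fix $g_0\in Q_0$, and put
$Z=g_0^{-1}Q_0$. Then $Z\subseteq L\cap T^2$, and
$\pi(Z)=\pi(g_0)^{-1}\pi(Q_0)$ is a subset of $G$ of size at least
\[
  \frac{q^{-1/4}|G|}{2Kk}\ >\ \frac{|G|}{(q-1)^{1/3}} .
\]
By Theorem~\ref{thm:NP}(i) and Lemma~\ref{lem:SL2},
$\pi(Z^3)=\pi(Z)^3=G$. As $Z^3\subseteq L\cap T^6$, this
proves~\eqref{eq:full}.

\emph{A subgroup of short products.} By~\eqref{eq:image}
and~\eqref{eq:full}, $H$ is full. Let $L$ be a minimal full subgroup. If
$L'\le L$ has index at most $q^{1/4}$, then one of its left cosets
satisfies the hypothesis of~\eqref{eq:full}, so $L'$ is full and $L'=L$.
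Commutators of elements of $L\cap T^6$ lie in $[L,L]\cap T^{24}$, and their
images include every commutator in $G$. By Lemma~\ref{lem:SL2}
and~\eqref{eq:full}, $[L,L]$ is full, so $[L,L]=L$.

Thus $L$ is non-trivial and perfect, and has no proper subgroup of index at
most $q^{1/4}$. Theorem~\ref{thm:NP}(ii) gives
\[
  d(L)^{1/3}\ >\ c_0^{-1/6}q^{1/24}\ >\ 2K .
\]
By~\eqref{eq:shrink} with $Q=L$, we have $|L\cap T^2|\ge|L|/(2K)$. So
Theorem~\ref{thm:NP}(i), now applied to $L$, gives
\[
  L=(L\cap T^2)^3\subseteq T^6 .
\]
Consequently $\pi\colon L\to\Gamma$ is a homomorphism, and
$\rank(g-\pi(g))\le6s$ for all $g\in L$. The image contains $G$ and is
perfect. Since $\Gamma/G$ is abelian, the image is $G$.

\emph{A fixed point.} Let $L$ act on one copy of $V$ as a subgroup of
$\GL(V)$, and on a second copy through $\pi$ and the linear action of $G$.
Since $12s<k$, Lemma~\ref{lem:action}(iii) allows us to apply
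Lemma~\ref{lem:median} to the identity map. We obtain $\phi\in\GL(V)$ with
$\rank(\phi-1)\le6s$ and $\phi g=\pi(g)\phi$ for all $g\in L$. So the set
$B'=\phi(B)$ is invariant under the \emph{linear} action of $G$. As
$\phi-1$ takes at most $2^{6s}$ values, there is $b\in V$ such that
$A'=B'\cap(S+b)$ has at least $2^{-6s}|A|$ elements. Summing over the
$G$-orbits $O\subseteq B'$, and using the Cauchy--Schwarz inequality
and~\eqref{eq:assume},
\begin{equation}\label{eq:lower}
  \E_{h\in G}\,|hA'\cap A'|
  =\sum_O\frac{|A'\cap O|^2}{|O|}
  \ \ge\ \frac{|A'|^2}{|B|}
  \ \ge\ \frac{|S|}{2^{12s}K}.
\end{equation}

On the other hand $h(x+b)=h*x+h*b$, since the two translation parts cancel.
So $h(S+b)=S+h*b$. By Lemma~\ref{lem:lines}(i), $|hA'\cap A'|\le q$ unless
$h*b=b$. By Lemma~\ref{lem:action}(ii) the elements with $h*b=b$ form a
proper subgroup of $G$, whose index is at least $q$ by Lemma~\ref{lem:SL2}.
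The mean in~\eqref{eq:lower} is therefore at most $q+|S|/q\le2|S|/q$. This
gives $q\le2^{12s+1}K\le2q^{0.121}$, a contradiction.
\end{proof}

\section{The catastrophe}
\label{sec:cat}

Represent $F$ by the irreducible polynomial that Shoup's deterministic
polynomial-time algorithm~\cite{S90} produces from $k$. This identifies $V$
with $\{0,1\}^n$, and $C(S)=O(\log n)$. By~\eqref{eq:inverse}, membership
in $S$ is decidable in polynomial time. Put $m=3k$, so that
$2^{m-1}\le|S|\le2^m$.

\begin{theorem}[One-bit catastrophe]\label{thm:cat}
There is an absolute constant $\delta>0$ such that, for all sufficiently
large $n=20k$, every $x\in S$ with $C(x)\ge m-\log n$ satisfies:
\begin{enumerate}[label=(\alph*),nosep]
\item $\hAGL_x(\alpha_0)\le m$ and $\hGL_{x0}(\alpha_0)\le m$ for some
$\alpha_0=O(\log n)$, and each of $\soph(x)$, $\soph^{\AGL}(x)$ and
$\soph^{\GL}(x0)$ is $O(\log n)$;
\item $\hGL_x(\alpha)\ge m+\delta n$ for all $\alpha\le\delta n$, and
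$\soph^{\GL}(x)\ge\delta n$.
\end{enumerate}
These strings make up all but an $O(1/n)$ fraction of $S$.
\end{theorem}

\begin{proof}
Only $O(2^m/n)$ strings have complexity below $m-\log n$, and every
$x\in S$ has $C(x)\le m+O(\log n)$.

(a) The set $S$ is an affine orbit of complexity $O(\log n)$ and size at
most $2^m$. Lemma~\ref{lem:pad} turns it into a linear orbit containing
$x0$. Since $C(x)$ and $C(x0)$ are at least $m-\log n-O(1)$, both models
are sufficient.

(b) Put $\delta=\eta/200$, so that $\eta k=10\delta n$. Let $B$ be a linear
orbit in $\F_2^n$, and let $x$ be any point of $B\cap S$. By
Theorem~\ref{thm:miss} and Lemma~\ref{lem:index},
\begin{equation}\label{eq:main}
  \log|B|\ \ge\ 2\log|B\cap S|-m+10\delta n
  \ \ge\ 2C(x)-2C(B)-m+10\delta n-O(\log n).
\end{equation}
If $C(x)\ge m-\log n$ and $C(B)\le\delta n$, the right-hand side exceeds
$m+\delta n$. In particular $B$ is not sufficient.
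\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.6cm,y=0.42cm]
\fill[red!9] (0,0) rectangle (1.8,6.8);
\draw[->] (0,0) -- (6,0) node[below]{$\alpha$};
\draw[->] (0,0) -- (0,10.8) node[above right]{$\log|B|$};
\draw[dashed,gray] (0,5) -- (5,0);
\draw[dashed,gray] (0,10) -- (5,5);
\draw[very thick,red!70!black] (0,6.8) -- (1.8,6.8) -- (1.8,0);
\fill[blue!70!black] (0.12,5) circle (2.6pt);
\node[right,blue!70!black] at (0.2,5.5) {\small model of $x0$};
\node[align=center,red!60!black] at (0.9,1.6) {\small no model\\ \small of $x$};
\node[left] at (0,10) {$n$};
\node[left] at (0,6.8) {$m+\delta n$};
\node[left] at (0,5) {$m$};
\node[below] at (0,0) {$0$};
\node[below] at (1.8,0) {$\delta n$};
\node[below] at (5,0) {$m$};
\node[gray!60!black,right] at (3.6,7) {\small $n-\alpha$};
\node[gray!60!black,right] at (3.4,2.2) {\small $C(x)-\alpha$};
\end{tikzpicture}
\caption{Theorem~\ref{thm:cat} inside the band~\eqref{eq:band}, not to
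scale. No linear orbit containing $x$ has its parameters inside the shaded
box. The dot is a linear orbit containing $x0$.}
\label{fig:cat}
\end{figure}

\paragraph{Why this matters.} Sophistication is known to be sensitive to
the slack in its definition~\cite{ABST17}, because a curve can run just
above the sufficiency line for a long time. The jump in
Theorem~\ref{thm:cat} is of a different kind. The curve itself moves by a
linear amount (Figure~\ref{fig:cat}), so the conclusions hold for every
slack between $c\log n$ and $\delta n/2$. The theorem also limits what an
unsuccessful search for orbit models, as in~\cite[Section~10]{B26}, can
establish. An exhaustive search of $\GL(n,2)$ finds no cheap sufficient
model of $x$, although $x$ has one in $\AGL(n,2)$ and $x0$ has one in
$\GL(n+1,2)$.

Appending a fixed number of zeros to all data does not remove the effect,
because the jump can be delayed.

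\begin{corollary}[Delayed jump]\label{cor:delay}
Let $n=20k$ be sufficiently large and let $1\le j\le\delta n$. There is a
string $y$ of length $n-j+1$ such that
\[
  \hGL_{y0^i}(\delta n)\ge m+\delta n\quad\text{for }0\le i<j,
  \qquad\text{but}\qquad
  \hGL_{y0^j}(\alpha_0)\le m\quad\text{for some }\alpha_0=O(\log n).
\]
In particular, at every sufficiently large length there is a string whose
structure function drops by a linear amount when at most twenty zeros are
appended.
\end{corollary}

\begin{proof}
A random $g\in\GL(n,2)$ sends a given nonzero vector into $\F_2^{n-j+1}$
with probability at least $2^{-j}$. Let $g$ be the first matrix that does
so for at least $2^{-j}|S|$ points of $S$. Then $C(g)=O(\log n)$, and one
of these points has $C(x)\ge m-j-1$. Define $y$ by $gx=y0^{j-1}$.

A linear orbit $B$ containing $y0^i$, with $i<j$, is also a linear orbit in
$\F_2^n$. So $g^{-1}B$ is a linear orbit containing $x$, of complexity at
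most $C(B)+O(\log n)$. If $C(B)\le\delta n$, then~\eqref{eq:main} gives
$\log|B|\ge m+6\delta n-O(\log n)$. For the second claim, apply
Lemma~\ref{lem:pad} to the affine orbit $gS$.
\end{proof}

\begin{question}
Can one appended zero move a string across the whole band? That is, is
there $x$ with $C(x)\approx n/2$ and $\soph^{\GL}(x0)=O(\log n)$ for which
$\hGL_x(\alpha)\ge n-\alpha-o(n)$ whenever $\alpha\le C(x)-o(n)$?
\end{question}

\section{Unlimited padding}
\label{sec:stable}

After Theorem~\ref{thm:cat} one may ask whether every gap between $h_x$ and
$\hGL_x$ comes from a shortage of dimensions. The proof of the maximal gap
theorem does not decide this. It takes a union bound over all orbits in a
fixed dimension, and there are too many of them once the padding is
exponentially long. We replace that count by one that does not depend on
the dimension.

\subsection{Sections of orbits}

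An orbit $B\subseteq\F_2^N$ bears on $n$-bit strings only through its
\emph{section} $B\cap\F_2^n$. Which configurations embed in a larger
transitive one is a question studied for graphs by Babai and
S\'os~\cite{BS85}, and for Euclidean point sets by Leader, Russell and
Walters~\cite{LRW12}. In our setting a covering argument of baby-step
giant-step type describes any section in about $\sqrt{|B|}$ bits.

For a subspace $U\le\F_2^n\oplus\F_2^n$ and a set $A_0\subseteq\F_2^n$,
write $U(A_0)=\{z:(y,z)\in U\text{ for some }y\in A_0\}$. For an integer
$0\le s\le n$ put $M=\lceil2^{s/2}\rceil$, and let $\mathcal B_s$ be the
family of all sets of size at most $2^s$ that have the form
\[
  U_1(A_0)\cup\dots\cup U_{nM}(A_0),\qquad|A_0|\le M .
\]
This family is computable from $n$ and $s$. There are at most $2^{4n^2}$
subspaces $U$, so for $n\ge2$
\begin{equation}\label{eq:count}
  \log|\mathcal B_s|\ \le\ (n+1)M+4n^3M\ \le\ 10n^3\,2^{s/2}.
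\end{equation}

\begin{lemma}[Sections]\label{lem:sections}
For every $N\ge n$ and every linear orbit $B\subseteq\F_2^N$ with
$|B|\le2^s$, the section $B\cap\F_2^n$ belongs to $\mathcal B_s$.
\end{lemma}

\begin{proof}
Let $A=B\cap\F_2^n$. If $|A|\le M$, take $A_0=A$ and let every $U_i$ be the
diagonal. Otherwise choose $A_0\subseteq A$ of size $M$, and draw
$g_1,\dots,g_{nM}$ independently and uniformly from a linear group that has
$B$ as an orbit. A given point of $B$ lies in $g_iA_0$ with probability
$M/|B|\ge1/M$. So the sets $g_iA_0$ fail to cover $A$ with probability at
most $2^ne^{-n}<1$. Fix a choice for which they cover it, and put
$U_i=\{(y,g_iy):y,\,g_iy\in\F_2^n\}$. Then
$U_i(A_0)=g_iA_0\cap\F_2^n\subseteq A$, and these sets have union $A$.
\end{proof}

\subsection{A gap in every dimension}

\begin{theorem}[Stable gap]\label{thm:stable}
Let $n$ be sufficiently large and $c\log n\le m\le n$. There is a set
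$S'\subseteq\{0,1\}^n$ with $C(S')=O(\log n)$ and
$2^{m-1}\le|S'|\le2^{m+1}$ such that, for every $t\ge0$, every $x\in S'$
with $C(x)\ge m-t$, and all $j\ge0$ and $\alpha\ge0$,
\[
  \hGL_{x0^j}(\alpha)\ \ge\
  \min\{\,n-\alpha-t,\ 2(m-\alpha-t)\,\}-O(\log n).
\]
The error term does not depend on $j$.
\end{theorem}

\begin{proof}
We follow the random choice in~\cite[Theorem~8.2]{B26}, with the families
$\mathcal B_s$ in place of the orbits. Include each string in $S'$
independently with probability $2^{m-n}$, and let
\[
  \rho_s=\max\{\,6\cdot2^{m-n+s},\ 11n^3\,2^{s/2}\,\}.
\]
For $A\in\mathcal B_s$ the number $\rho_s$ is at least six times the mean
of $|S'\cap A|$, so $\Pr[\,|S'\cap A|\ge\rho_s\,]\le2^{-\rho_s}$ by
Chernoff's bound~\cite[Theorem~4.4]{MU}. By~\eqref{eq:count}, the
probability that this happens for some $s\le n$ and some
$A\in\mathcal B_s$ is at most $(n+1)2^{-n^3}$. By Chebyshev's inequality,
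$|S'|$ lies in the stated range with probability $1-O(2^{-m})$. So some set
of the stated size has $|S'\cap A|<\rho_s$ for all $s$ and $A$. The
condition is decidable, and the first such set has complexity $O(\log n)$.

Let $B$ be a linear orbit containing $x0^j$, with $C(B)\le\alpha$. We may
assume that $s=\lceil\log|B|\rceil$ is at most $n$, since otherwise the
bound is immediate. By Lemmas~\ref{lem:index} and~\ref{lem:sections},
\[
  m-t\ \le\ \alpha+\log\rho_s+O(\log n)
  \ \le\ \alpha+\max\{m-n+s,\ s/2\}+O(\log n).
\]
Solving for $s$ in each case gives the theorem.
\end{proof}

For $t=\log n$ these strings are stochastic, because $S'$ is a sufficient
model. On the range $\alpha\le2m-n$ the bound is $n-\alpha-O(\log n)$, the
upper edge of~\eqref{eq:band}. For sophistication no such restriction on
the range is needed.

\begin{corollary}[Invisible in every dimension]\label{cor:stable}
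There is a constant $c'$, depending only on $c$, with the following
property. Let $c\log n\le m\le n-c'\log n$, and let $x\in S'$ have
$C(x)\ge m-\log n$. Then $x$ is stochastic, but for every $j$, every linear
orbit $B\ni x0^j$ with $C(B)+\log|B|\le C(x)+c\log n$ has
$C(B)\ge C(x)-c'\log n$.
\end{corollary}

\begin{proof}
We have $C(x)=m\pm O(\log n)$, and Theorem~\ref{thm:stable} gives
\[
  \min\{\,n,\ 2m-C(B)\,\}\ \le\ C(B)+\log|B|+O(\log n)
  \ \le\ m+c\log n+O(\log n).
\]
If $c'$ is large, the minimum cannot be $n$. So it is $2m-C(B)$, and the
bound on $C(B)$ follows.
\end{proof}

\begin{question}
Does Theorem~\ref{thm:stable} hold without the term $2(m-\alpha-t)$, for
all $\alpha\le m-t-c\log n$?
\end{question}

\subsection{How much padding is needed}

Corollary~\ref{cor:delay} shows that a good model may first appear after
linearly many zeros. For sufficient models, polynomially many are always
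enough. So one can remove the dependence of sophistication on the dimension
by allowing all paddings, with the slack measured at the original length,
and still have only $2^{\mathrm{poly}(n)}$ hypotheses to consider.

\begin{proposition}[Bounded padding]\label{prop:poly}
Let $x\in\F_2^n$ and $d\ge0$, and let $B\subseteq\F_2^N$ be a linear orbit
containing $x$ with $C(B)+\log|B|\le C(x)+d$. Then for some
$N'\le2^dn^{O(1)}$ there is a linear orbit $B'\subseteq\F_2^{N'}$
containing $x$, with $|B'|=|B|$ and $C(B')\le C(B)+O(\log n)$.
\end{proposition}

\begin{proof}
Let $A=B\cap\F_2^n$. Lemma~\ref{lem:index}, applied to the set $\F_2^n$,
gives $|B|/|A|\le2^dn^{O(1)}$. Let $I\subseteq B$ be a basis of the span of
$B$, and let $g$ be uniform in a linear group that has $B$ as an orbit. The
set $gI\cap A$ is linearly independent in $\F_2^n$, and its mean size is
$|I|\,|A|/|B|$. So $|I|\le n|B|/|A|$.

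Put $W=\mathrm{span}(B)+\F_2^n$ and $N'=\dim W\le|I|+n$. Restrict the group
to $\mathrm{span}(B)$, and extend it by the identity on a complement in
$W$. This shows that $B$ is a linear orbit in $W$. Let $B'$ be its image
under the first isomorphism $W\to\F_2^{N'}$ that is the identity on
$\F_2^n$. This set is computable from $B$ and $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABST17}
L.~Antunes, B.~Bauwens, A.~Souto and A.~Teixeira,
Sophistication vs logical depth,
\emph{Theory Comput. Syst.} 60 (2017), 280--298.

\bibitem{BS85}
L.~Babai and V.~T.~S\'os,
Sidon sets in groups and induced subgraphs of Cayley graphs,
\emph{European J. Combin.} 6 (1985), 101--114.

\bibitem{B26}
R.~Banerjee,
Orbits as strong models: Kolmogorov structure function under symmetry,
arXiv:2609.40290 (2026). Numbering refers to the version dated November 2026.

\bibitem{BKT04}
J.~Bourgain, N.~Katz and T.~Tao,
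A sum-product estimate in finite fields, and applications,
\emph{Geom. Funct. Anal.} 14 (2004), 27--57.

\bibitem{CPS75}
E.~Cline, B.~Parshall and L.~Scott,
Cohomology of finite groups of Lie type, I,
\emph{Publ. Math. IH\'ES} 45 (1975), 169--191.

\bibitem{D71}
L.~Dornhoff,
\emph{Group Representation Theory, Part A},
Marcel Dekker, 1971.

\bibitem{G08}
W.~T.~Gowers,
Quasirandom groups,
\emph{Combin. Probab. Comput.} 17 (2008), 363--387.

\bibitem{KP21}
D.~Kazhdan and A.~Polishchuk,
Almost invariant subspaces and operators,
arXiv:2107.08085 (2021).

\bibitem{KLOS}
J.~Koll\'ar, M.~Lieblich, M.~Olsson and W.~Sawin,
Topological reconstruction theorems for varieties,
arXiv:2003.04847 (2020).

\bibitem{LP18}
G.~Lagarde and S.~Perifel,
Lempel-Ziv: a ``one-bit catastrophe'' but not a tragedy,
\emph{Proc. SODA 2018}; arXiv:1707.04312.

\bibitem{LRW12}
I.~Leader, P.~A.~Russell and M.~Walters,
Transitive sets in Euclidean Ramsey theory,
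\emph{J. Combin. Theory Ser. A} 119 (2012), 382--396.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal,
\emph{Probability and Computing},
Cambridge University Press, 2005.

\bibitem{NP11}
N.~Nikolov and L.~Pyber,
Product decompositions of quasirandom groups and a Jordan type theorem,
\emph{J. Eur. Math. Soc.} 13 (2011), 1063--1077. Numbering refers to
arXiv:math/0703343.

\bibitem{PR26}
A.~Polishchuk and J.~Ryan,
Almost invariant elements in modular lattices and subspaces,
arXiv:2612.00906 (2026).

\bibitem{S90}
V.~Shoup,
New algorithms for finding irreducible polynomials over finite fields,
\emph{Math. Comp.} 54 (1990), 435--447.

\bibitem{VS17}
N.~Vereshchagin and A.~Shen,
Algorithmic statistics: forty years later,
in \emph{Computability and Complexity}, Springer, 2017; arXiv:1607.08077.

\bibitem{VV04}
N.~Vereshchagin and P.~Vit\'anyi,
Kolmogorov's structure functions and model selection,
\emph{IEEE Trans. Inform. Theory} 50 (2004), 3265--3290.

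\bibitem{VV10}
N.~Vereshchagin and P.~Vit\'anyi,
Rate distortion and denoising of individual data using Kolmogorov
complexity,
\emph{IEEE Trans. Inform. Theory} 56 (2010), 3438--3454.

\bibitem{W98}
F.~O.~Wagner,
Almost invariant families,
\emph{Bull. London Math. Soc.} 30 (1998), 235--240.

\end{thebibliography}

\end{document}
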